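\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{What the Probability of Ruin at a Single Surplus Level Reveals about the Scaled Cram\'er-Lundberg Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scaled Cram\'er-Lundberg model, the probability of ruin $\psi_n(x)$ converges to the diffusion approximation $e^{-\gamma x}$. We fix one surplus $x>0$ and ask what the errors $\psi_n(x)-e^{-\gamma x}$ reveal about the model. Among claims with an exponential moment, they determine the risk loading and the entire claim distribution. This holds for every $x>0$, including the levels at which a moment of the claims drops out of its term in the asymptotic expansion.

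Among claims with finite variance, the answer is the opposite. For every light-tailed model and every $x>0$, we construct a heavy-tailed model with exactly the same $\psi_n(x)$ for all large integers $n$. Even the diffusion can be imitated: there is a model with $\psi_n(x)=e^{-\gamma x}$ for {\it all} $n\ge1$ if and only if $\gamma x>1$. The error is never of smaller order than $n^{-1/2}$ if $\gamma x<1$, or than $n^{-1}$ if $\gamma x=1$. If $\gamma x>1$, an error of order $o(n^{-1/2})$ forces the claims to have a Pareto tail, whose index we determine from $\gamma x$.
\end{abstract}

\section{Introduction}

The diffusion approximation has been a standard tool of risk theory since Iglehart \cite{I}. If claims arrive $n$ times as often and are $\sqrt n$ times as small, with net income held fixed, then the probability of ruin $\psi_n(x)$ tends to $\psi_D(x)=e^{-\gamma x}$. The limit retains only one number, $\gamma$, from the model. In this paper, we ask how much of the lost information survives in the errors $\psi_n(x)-\psi_D(x)$ at a {\it single} surplus $x$. Do they determine the claims? Do they at least distinguish the model from a diffusion? These questions join two lines of research.

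The first concerns the size of the error. Siegmund \cite{S} computed the correction of order $n^{-1/2}$ under an exponential moment, and Hogan \cite{Ho} did so under power moments. Blanchet and Glynn obtained the complete expansion for light tails \cite{BG6}, and expansions for geometric sums under moment conditions \cite{BG7}. Brown's bound for geometric sums \cite{B} gives a uniform error of order $n^{-1/2}$ if the claims have a third moment. Cohen and Young \cite{CY} obtained this rate for a class of light-tailed claims by comparison arguments, and they expanded $\psi_n(x)$ at fixed $x$ for exponential and Gamma claims. Their two examples prompted our questions. In both, the first correction changes sign at $x=1/\gamma$, a level that turns out to be critical for every claim distribution.

The second line concerns inverse problems. For one value of $n$, the whole function $x\mapsto\psi_n(x)$ determines the model through the Pollaczek-Khinchine formula; Hansen and Pitts \cite{HP} based an estimator on this fact. We exchange the roles of $x$ and $n$, and then there is no transform to invert. We know of no earlier work on this problem.

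For light-tailed claims, we prove that $\{\psi_n(x)\}$ determines the model for every $x>0$ (Theorem \ref{thm:id}). Reading the moments off the known expansion fails when $\gamma x$ is an integer, so we instead continue the problem analytically to negative risk loadings. For claims with finite variance, we show that the error at $x$ can be prescribed exactly. It can be made to vanish for all $n\ge1$ if and only if $\gamma x>1$ (Theorem \ref{thm:exact}). Thus, although $n^{-1/2}$ is the best possible uniform rate, there is no best pointwise rate beyond $1/\gamma$. At every $x>0$, the error can also be made to copy that of any light-tailed model for all large $n$ (Theorem \ref{thm:twin}).

We borrow three ideas. Wiener's lemma is a classical source of remainder estimates in renewal theory; see Gr\"ubel \cite{G}. Describing an error by a leading term that needs no extra moments follows Hall's approach \cite{Ha} to the central limit theorem. Deducing a power law from a Mellin convolution is the pattern of the Mercerian theorems in Chapter 5 of Bingham, Goldie, and Teugels \cite{BGT}.

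Section \ref{sec:model} sets up the model and derives a series for the error. Section \ref{sec:light} treats light-tailed claims, Section \ref{sec:heavy} treats claims with finite variance, and Section \ref{sec:sum} lists what remains open. Three auxiliary lemmas are proved in the appendices.

\section{Classical risk model and a series for the error}\label{sec:model}

\subsection{Scaled Cram\'er-Lundberg model}

A {\it model} is a pair $(\theta,Y)$, in which $\theta>0$ is the risk loading and the claim severity $Y$ is positive, with $\E Y^2<\infty$ and survival function $S_Y$. It is {\it light-tailed} if $\E e^{\delta Y}<\infty$ for some $\delta>0$. The surplus at time $t$ equals
\[
x+(1+\theta)\lambda t\,\E Y-\sum_{i=1}^{N_t}Y_i,
\]
in which $N$ is a Poisson process with rate $\lambda$ and the $Y_i$ are independent copies of $Y$, independent of $N$. Ruin occurs if the surplus is ever negative, and its probability does not depend on $\lambda$.

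For real $n>0$, the $n$-scaled model is $(\theta/\sqrt n,Y/\sqrt n)$, with Poisson rate $n\lambda$. Write $\psi_n$ for its probability of ruin, and set
\[
\psi_D(x)=e^{-\gamma x},\qquad \gamma=\frac{2\theta\,\E Y}{\E Y^2}.
\]
Because $\psi_n(0)=1/(1+\theta/\sqrt n)$ says nothing about $Y$, we always take $x>0$.

Let $Z$ have the probability density
\[
g(y)=\frac{2\,\E(Y-y)_+}{\E Y^2},\qquad y\ge0.
\]
Then $\E Z=\E Y^3/(3\E Y^2)$ and $\E Z^2=\E Y^4/(6\E Y^2)$; both may be infinite. The pair $(\gamma,g)$ determines the model, because $S_Y(y)=g'(y+)/g'(0+)$ and $\theta=\gamma/g(0)$. Conversely, every $C^2$ probability density on $[0,\infty)$ with $g'<0\le g''$ arises from a severity in this way. A hat denotes the Laplace transform of a function or a measure. If $L$ has the ladder-height density $S_Y/\E Y$, then
\begin{equation}\label{eq:ladder}
s\hat g(s)=g(0)\big(1-\E e^{-sL}\big),\qquad \E e^{-sL}=\frac{1-\E e^{-sY}}{s\,\E Y}.
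\end{equation}

Let $\Psi(u,r)$ be the probability of ruin with severity $Y$, surplus $u$, and loading $r/g(0)$. It is continuous in $u\ge0$, and the Pollaczek-Khinchine formula \cite[Chapter IV]{AA} reads
\begin{equation}\label{eq:PK}
\int_0^\infty e^{-su}\Psi(u,r)\,du=\frac1{s+r/\hat g(s)}.
\end{equation}
A change of monetary unit gives $\psi_n(x)=\Psi(x\sqrt n,\gamma/\sqrt n)$. Thus, with
\[
z=\gamma x,\qquad \Delta(u)=\Psi(u,z/u)-e^{-z},
\]
we have
\begin{equation}\label{eq:err}
\psi_n(x)-\psi_D(x)=\Delta\big(x\sqrt n\,\big).
\end{equation}
We regard $z>0$ as fixed and call $\Delta$ the {\it error function} of $Y$. For $b>0$, the error function of $bY$ is $\Delta(u/b)$. The positive constants $c$ and $C$ may depend on $z$ and on the severity, and may change from line to line.

\subsection{Series for the error}

For $p=1,2$, define $\Lambda_p(u)=\E\big[\min(Z/u,1)^p\big]$, and write $\Lambda=\Lambda_1$. These functions decrease to $0$, and $\Lambda_p(u)\ge cu^{-p}$ for $u\ge1$.

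\begin{lemma}\label{lem:v}
There is a finite signed measure $\nu$ on $[0,\infty)$, absolutely continuous apart from an atom at $0$, such that $v(dy)=\nu(dy)-\nu\big((y,\infty)\big)dy$ satisfies
\begin{equation}\label{eq:v}
1/\hat g(s)=1+s\hat v(s),\qquad \re s>0.
\end{equation}
Moreover, for $u\ge1$,
\begin{equation}\label{eq:vbound}
|v|\big([0,u]\big)\le Cu\Lambda(u),\qquad |\nu|\big((u/2,\infty)\big)\le C\Lambda_2(u).
\end{equation}
\end{lemma}

\begin{proof}
The finite measure $\mu=g(0)\delta_0+(g+g')dy$ has transform $(1+s)\hat g(s)$. This equals $1$ at $s=0$, and by \eqref{eq:ladder} it has no zero in $\re s\ge0$. Wiener's lemma on the half-line \cite[Chapter 2, Theorem 4.1]{GLS} states that a nonzero multiple of $\delta_0$ plus an integrable function, whose transform has no zero in $\re s\ge0$, has a convolution inverse of the same form. Let $\nu$ be the inverse of $\mu$. It has total mass $1$, so $\hat v=\hat\nu-(1-\hat\nu)/s$, which gives \eqref{eq:v}.

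Let $\nu_0$ be the restriction of $\nu$ to a bounded interval so large that $\rho=\delta_0-\mu*\nu_0$ has total variation at most $1/2$. Then $\nu=\nu_0*\sum_{j\ge0}\rho^{*j}$. For a measure $\xi$, put $I(\xi)=\int\min(y/u,1)^p\,|\xi|(dy)$. We have $I(\nu_0)\le Cu^{-p}$, and integration by parts gives
\[
I(\mu)\le\Lambda_p(u)+pu^{-p}\int_0^uy^{p-1}g(y)\,dy\le C\Lambda_p(u).
\]
Because $\min(y_1+\dots+y_j,1)^p\le j^{p-1}\sum_i\min(y_i,1)^p$, it follows that $I(\rho)\le C\Lambda_p(u)$, that $I(\rho^{*j})\le j^p2^{1-j}I(\rho)$, and finally that $I(\nu)\le C\Lambda_p(u)$. The cases $p=1$ and $p=2$ give the two bounds in \eqref{eq:vbound}.
\end{proof}

Put $m(y)=v([0,y])$. We identify a continuous function $f$ of locally bounded variation on $[0,\infty)$ with the measure $df$, which has an atom $f(0)$ at $0$. Write $f\star\tilde f(u)=\int_{[0,u]}f(u-y)\,d\tilde f(y)$. Define the Laguerre functions
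\[
\ell_j(y)=e^{-y}\sum_{i=0}^j\binom ji\frac{(-y)^i}{i!},
\]
and note that $|\ell_j|,|\ell_j'|\le2^{j+1}$ on $[0,\infty)$. Finally, define the linear operators
\begin{equation}\label{eq:P}
P_jf(u)=u^{-j}\left(f(u)+z\int_0^1\ell_j'(z-zt)f(ut)\,dt\right)
=u^{-j}\int_{[0,u]}\ell_j\Big(z-\frac{zy}u\Big)df(y).
\end{equation}
The two expressions agree by integration by parts.

\begin{lemma}\label{lem:series}
For all large $u$,
\begin{equation}\label{eq:series}
\Delta(u)=\sum_{j\ge1}(-z)^jP_j\big(m^{\star j}\big)(u),
\end{equation}
and the $j$th term is at most $(C\Lambda(u))^j$ in absolute value.
\end{lemma}

\begin{proof}
Fix $u$, and put $r=z/u$ and $e_r(y)=e^{-ry}$. By \eqref{eq:PK} and \eqref{eq:v}, the function $\Psi=\Psi(\cdot,r)$ satisfies
\[
\Psi=e_r-r\,v*(\delta_0-re_r)*\Psi .
\]
This holds everywhere, because both sides are continuous. The convolution operator on the right has norm at most $2r|v|([0,u])\le C\Lambda(u)$ on $C[0,u]$, so its Neumann series converges for large $u$. The function $(\delta_0-re_r)^{*j}*e_r$ has transform $s^j/(s+r)^{j+1}$, so it equals $\ell_j(r\,\cdot)$. Evaluating the series at $u$ gives \eqref{eq:series}.
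\end{proof}

\section{Light-tailed claims}\label{sec:light}

Suppose $Y$ is light-tailed. The function $A(t)=t\,\E e^{tZ}$ is analytic near $0$, with $A(0)=0$ and $A'(0)=1$. Let $R$ be its local inverse. For small $r>0$, $R(r)$ is the adjustment coefficient of $\Psi(\cdot,r)$. The next lemma is a known uniform form of the Cram\'er-Lundberg approximation; see \cite{S,BG6}. Appendix \ref{app:A} contains a short proof.

\begin{lemma}\label{lem:CL}
There is $\delta>0$ such that, for all small $r>0$ and all $u\ge0$,
\[
\left|\Psi(u,r)-\frac{rR'(r)}{R(r)}\,e^{-R(r)u}\right|\le Ce^{-\delta u}.
\]
\end{lemma}

It follows that
\begin{equation}\label{eq:Phi}
\psi_n(x)=\Phi\Big(\frac\gamma{\sqrt n}\Big)+\mO\big(e^{-\delta x\sqrt n}\big),\qquad
\Phi(r)=\frac{rR'(r)}{R(r)}\,e^{-zR(r)/r},
\end{equation}
in which $\Phi$ is analytic at $0$ and $\Phi(0)=e^{-z}$.

\begin{remark}
Write $R(r)/r=y(r)=1+\sum_{k\ge1}y_kr^k$. Then $y_k$ equals $-\E Z^k/k!$ plus a function of lower moments, and the coefficient of $r^k$ in $\Phi$ equals $(k-z)e^{-z}y_k$ plus a function of $y_1,\dots,y_{k-1}$. If $z\notin\N$, one can therefore recover the moments one at a time. If $z=k$, the recursion leaves $y_k$ free. Indeed, $ry'=y(\Phi e^{zy}-1)$ is then a resonant Briot-Bouquet equation with a one-parameter family of analytic solutions {\rm\cite{Hi}}. The next proof shows that only one of them comes from a claim distribution. \qed
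\end{remark}

\begin{thm}\label{thm:id}
Let $(\theta,Y)$ and $(\tilde\theta,\tilde Y)$ be light-tailed models, and let $x>0$. Suppose that, along some sequence $n\to\infty$,
\[
\psi_n(x)-\tilde\psi_n(x)=\mO\big(n^{-k}\big)\qquad\text{for every }k\in\N.
\]
Then $\theta=\tilde\theta$, and $Y$ and $\tilde Y$ have the same distribution.
\end{thm}

\begin{proof}
Letting $n\to\infty$ gives $\gamma=\tilde\gamma$. By \eqref{eq:Phi}, the analytic function $\Phi-\tilde\Phi$ vanishes to infinite order at $0$. Hence $\Phi=\tilde\Phi$ near $0$, and in particular for small negative $r$.

By \eqref{eq:ladder}, $s\mapsto s\hat g(s)=-A(-s)$ is an analytic bijection from $(0,\infty)$ onto $(0,g(0))$ with positive derivative. Its inverse $\phi$ satisfies $\phi(b)=-R(-b)$ for small $b>0$. Define $\tilde\phi$ likewise, and put $b^*=\min(g(0),\tilde g(0))$. By analytic continuation,
\begin{equation}\label{eq:ode}
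\frac{\tilde\phi'(b)}{\tilde\phi(b)}=\frac{\phi'(b)}{\phi(b)}\exp\left(-\frac zb\big(\phi(b)-\tilde\phi(b)\big)\right),\qquad0<b<b^*.
\end{equation}
If $\phi=\tilde\phi$ on $(0,b^*)$, then $g=\tilde g$, and we are done.

Otherwise, we may assume by symmetry that $\tilde\phi(b_0)=(1-\eps)\phi(b_0)$ for some $b_0$ and some $\eps>0$. By \eqref{eq:ode}, the ratio $\tilde\phi/\phi$ decreases whenever it is below $1$, so $\tilde\phi\le(1-\eps)\phi$ on $[b_0,b^*)$. At least one of the two functions tends to infinity at $b^*$. Therefore $\phi$ does, and $b^*=g(0)$. Integrating \eqref{eq:ode}, we obtain, for $b_0\le b<b^*$,
\begin{equation}\label{eq:int}
\int_b^{b^*}\frac{\tilde\phi'(t)}{\tilde\phi(t)}\,dt\le\int_{\phi(b)}^\infty e^{-\eps zt/b^*}\,\frac{dt}t<\infty .
\end{equation}
Thus $\tilde\phi$ stays bounded, so $b^*<\tilde g(0)$, and $\tilde\phi'/\tilde\phi\ge c$ on $[b_0,b^*]$.

Now put $s=\phi(b)$. Inequality \eqref{eq:int} shows that $b^*-b$ decays exponentially as $s\to\infty$. On the other hand, \eqref{eq:ladder} gives
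\[
b^*-b=g(0)\,\E e^{-sL}\sim\frac{g(0)}{s\,\E Y},
\]
a contradiction.
\end{proof}

\section{Asymptotic analysis for claims with finite variance}\label{sec:heavy}

We now assume only that $\E Y^2<\infty$. We first isolate the leading term of the error, which is linear in the law of $Z$. We then invert this linear map, and we use the inverse both to deduce the claim tail from the error and to construct claims with a given error.

\subsection{Leading term}

Let $w(y)=y_+e^{-y}$, so that $w'=\ell_1$ on $(0,\infty)$. With $\pi_j=e^{-z}z^j/j!$, define
\[
K(t)=\ell_1(z-zt)=\sum_{j\ge0}\pi_j(j+1-z)t^j,\qquad
\mT f(u)=f(u)-\int_0^1tK'(t)f(ut)\,dt .
\]
If $F(y)=yf(y)$, then $P_1F=\mT f$.

\begin{proposition}\label{prop:lead}
As $u\to\infty$,
\begin{equation}\label{eq:lead}
\Delta(u)=-z\,\mT\Lambda(u)+\mO\big(\Lambda(u)^2\big),\qquad
-z\,\mT\Lambda(u)=\E\,w\Big(z-\frac{zZ}u\Big)-w(z).
\end{equation}
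Moreover, with infinite values of $\E Z$ and $\Var Z$ allowed,
\begin{align}
u\Delta(u)&\to-z(1-z)e^{-z}\,\E Z&&\text{if }z<1,\label{eq:lim1}\\
u^2\Delta(u)&\to-\frac{\Var Z}{2e}&&\text{if }z=1.\label{eq:lim2}
\end{align}
\end{proposition}

\begin{proof}
Let $S_Z$ be the survival function of $Z$. Put $H(y)=y\Lambda(y)=\int_0^yS_Z(t)\,dt$ and $B=S_Z*v$. Comparing transforms by means of \eqref{eq:v} gives $m=H+B$. We have $P_1H=\mT\Lambda$, and the second form in \eqref{eq:P} yields the second identity in \eqref{eq:lead}.

Split the convolution that defines $B(u)$ at $u/2$. By \eqref{eq:vbound},
\begin{equation}\label{eq:B}
|B(u)|\le S_Z(u/2)\,|v|([0,u])+|\nu|\big((u/2,\infty)\big)\big(1+H(u)\big)\le Cu\Lambda(u)\Lambda_2(u).
\end{equation}
Also, $\int_0^u|B(y)|\,dy\le H(u)\,|v|([0,u])\le Cu^2\Lambda(u)^2$. Because $\Lambda_2\le\Lambda$, we obtain $P_1B=\mO(\Lambda^2)$, and Lemma \ref{lem:series} gives \eqref{eq:lead}.

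Suppose $z<1$. If $\E Z<\infty$, then $\Lambda=\mO(1/u)$, and \eqref{eq:lim1} follows from \eqref{eq:lead} by dominated convergence. If $\E Z=\infty$, then $u\Lambda(u)\to\infty$. Since $w(z)-w(z-zy)\ge c\min(y,1)$ for $y\ge0$, we have
\begin{equation}\label{eq:neg}
\Delta(u)\le-c\Lambda(u)\qquad\text{for large }u,
\end{equation}
and \eqref{eq:lim1} follows again.

Suppose $z=1$ and $\E Z^2=\infty$, so that $u^2\Lambda_2(u)\to\infty$. For every $M>0$, the Cauchy-Schwarz inequality gives $\Lambda(u)\le M/u+\big(\pr(Z>M)\Lambda_2(u)\big)^{1/2}$. Hence $\Lambda^2=o(\Lambda_2)$. Since $w(1)-w(1-y)\ge c\min(y,1)^2$, we obtain $\Delta\le-c\Lambda_2$ for large $u$, which proves \eqref{eq:lim2} in this case.

Finally, suppose $z=1$ and $\E Z^2<\infty$. By Lemma \ref{lem:v}, $v$ is a finite measure with total mass $\E Z$. Thus $B$ is integrable with integral $(\E Z)^2$, and $uB(u)\to0$ by \eqref{eq:B}. Applying dominated convergence to the terms $-P_1H$, $-P_1B$, and $P_2(m\star m)$ of \eqref{eq:series}, we find
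\[
u^2\Delta(u)\to\tfrac12w''(1)\,\E Z^2+\big(\ell_2(1)-\ell_1'(1)\big)(\E Z)^2 .
\]
This is \eqref{eq:lim2}, because $w''(1)=\ell_1'(1)=-1/e$ and $\ell_2(1)=-1/(2e)$.
\end{proof}

Under stronger moment assumptions, \eqref{eq:lim1} and \eqref{eq:lim2} are terms of the known expansions \cite{S,Ho,BG6,BG7}. We need them for every model.

For $\re s<1$, the operator $\mT$ multiplies $u^{-s}$ by
\begin{equation}\label{eq:kappa}
\sigma(s)=(1-s)\kappa(s),\qquad
\kappa(s)=\int_0^1t^{-s}K(t)\,dt=\sum_{j\ge0}\pi_j\,\frac{j+1-z}{j+1-s}.
\end{equation}
The series continues $\kappa$ to a meromorphic function, with simple poles at the positive integers other than $z$.

\begin{lemma}\label{lem:inv}
The zeros of $\kappa$ are real and simple. The smallest one, $\beta=\beta(z)$, lies in $(0,1)$ if $z>1$, in $(1,2)$ if $z<1$, and in $(2,3)$ if $z=1$. On Borel functions that are bounded on bounded subsets of $(0,\infty)$, the operator $\mT$ has the inverse
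\begin{equation}\label{eq:inv}
\mT^{-1}h(u)=h(u)+\frac a{u^\beta}\int_0^uy^{\beta-1}h(y)\,dy+\frac{a'}u\int_0^uh(y)\,dy+\int_0^1J(t)h(ut)\,dt,
\end{equation}
in which $a$ and $a'$ are constants, $a'=0$ unless $z=1$, and $\int_0^1t^{-\lceil\beta\rceil}|J(t)|\,dt<\infty$.
\end{lemma}

\begin{proof}
Because $\sum_j\pi_j(j+1-z)=1$,
\[
Q(s):=(z-s)\kappa(s)=1-\sum_{j\ge0}\pi_j\,\frac{(j+1-z)^2}{j+1-s}.
\]
The imaginary part of $Q$ is nonzero off the real axis. On the real axis, $Q'<0$ and $Q(-\infty)=1$. Hence $Q$ has exactly one zero, a simple one, in each of the intervals into which its poles divide the real line. One of these zeros is $z$, and the others are the zeros of $\kappa$. The first interval that does not contain $z$ is $(-\infty,1)$, $(1,2)$, or $(2,3)$ in the three respective cases. Also, $Q(0)=ze^{-z}>0$, so $\beta>0$.

Consequently, for small $\eps>0$, the only zeros of $\sigma$ in the half-plane $\re s\le\lceil\beta\rceil+\eps$ are $\beta$ and, if $z=1$, the point $1$. They are simple. As $|s|\to\infty$ in this half-plane,
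\[
\sigma(s)=1-\sum_{j\ge0}\pi_j\,\frac{j(j+1-z)}{j+1-s}=1+\mO(1/|s|).
\]
Choose $a$ and $a'$ so that $1/\sigma(s)-1-a/(\beta-s)-a'/(1-s)$ is analytic there. This function is $\mO(1/(1+|s|))$, so it belongs to the Hardy space $H^2$ of the half-plane. By the Paley-Wiener theorem \cite[Theorem 19.2]{R}, it equals $\int_0^\infty e^{s\tau}J_0(\tau)\,d\tau$ with $e^{(\lceil\beta\rceil+\eps)\tau}J_0(\tau)\in L^2$. Substituting $t=e^{-\tau}$, we write it as $\int_0^1t^{-s}J(t)\,dt$. The Cauchy-Schwarz inequality gives the stated integrability of $J$.

Both $\mT$ and the right side of \eqref{eq:inv} are multiplicative convolutions with finite measures on $(0,1]$. Their Mellin transforms on $\re s=0$ are $\sigma$ and $1/\sigma$, so they are inverse to each other.
\end{proof}

\begin{proposition}\label{prop:tail}
Suppose $z>1$ and $\sqrt n\,\Delta(x\sqrt n)\to0$ as $n\to\infty$ through the integers. Then $S_Y(y)\sim c\,y^{-2-\beta}$ for some $c>0$.
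\end{proposition}

\begin{proof}
Let $h=\mT\Lambda$. The function $uh(u)=H(u)-\int_0^1K'(t)H(ut)\,dt$ is Lipschitz, and the gaps between the points $x\sqrt n$ tend to $0$. Therefore \eqref{eq:lead} gives
\begin{equation}\label{eq:h}
h(u)=\mO\big(\Lambda(u)^2\big)+o(1/u)
\end{equation}
as $u\to\infty$ through the reals. In particular, $h=o(\Lambda)$. Fix $\alpha\in(\beta/2,\beta)$. By \eqref{eq:inv}, for every $U$,
\[
\sup_{u\le U}u^\alpha\Lambda(u)\le C\sup_{u\le U}u^\alpha|h(u)|\le C'+\frac12\sup_{u\le U}u^\alpha\Lambda(u),
\]
with $C'$ independent of $U$. Hence $\Lambda=\mO(u^{-\alpha})$, and \eqref{eq:h} gives $h=\mO(u^{-\alpha'})$ for some $\alpha'\in(\beta,1]$.

We can now put $c_0=a\int_0^\infty y^{\beta-1}h(y)\,dy$ and rewrite \eqref{eq:inv} as
\[
\Lambda(u)-c_0u^{-\beta}=h(u)-\frac a{u^\beta}\int_u^\infty y^{\beta-1}h(y)\,dy+\int_0^1J(t)h(ut)\,dt .
\]
The right side is $\mO(u^{-\alpha'})$ whenever $h$ is, for $\beta<\alpha'\le1$. By dominated convergence, it is $o(1/u)$ whenever $h$ is.

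If $c_0=0$, then \eqref{eq:h} allows us to replace $\alpha'$ by $\min(2\alpha',1)$ repeatedly. After finitely many steps, $\Lambda=\mO(1/u)$. Then $h=o(1/u)$, so $\Lambda=o(1/u)$, which contradicts $\Lambda\ge c/u$. Thus $c_0>0$, and $H(u)\sim c_0u^{1-\beta}$. Finally, apply the monotone density theorem \cite[Section 1.7]{BGT} in turn to $S_Z=H'$, to $g=-S_Z'$, and to $-g'=2S_Y/\E Y^2$.
\end{proof}

\subsection{Prescribing the error}

We now treat \eqref{eq:series} as an equation for $m$. Because $\kappa(\beta)=0$, a natural approximate solution is
\[
m_0(y)=1+\int_0^y(1+t)^{-\beta}\,dt .
\]
We must correct $m_0$ while keeping $g$ convex, which requires control of four derivatives. The next two lemmas are proved in Appendix \ref{app:B}. We write $f\asymp\tilde f$ if $f/\tilde f$ lies between two positive constants.

\begin{lemma}\label{lem:base}
There is a severity $Y_0$ whose function $m$ equals $m_0$. Its density $g_0$ is smooth on $[0,\infty)$, and $(-1)^ig_0^{(i)}(y)\asymp(1+y)^{-\beta-1-i}$ for $i=0,1,2$.
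\end{lemma}

\begin{lemma}\label{lem:conv}
For $\alpha\ne0$, $q\in\N$, and $f\in C^q[0,\infty)$, put
\[
\|f\|_{\alpha,q}=|f(0)|+\max_{1\le i\le q}\,\sup_{y\ge0}\,(1+y)^{i-\alpha}\big|f^{(i)}(y)\big| .
\]
There is $C=C(\alpha,q)$ such that, for all $j\ge1$,
\[
\|f_1\star\dots\star f_j\|_{\max(\alpha,j\alpha),\,q}\le C^j\prod_{i=1}^j\|f_i\|_{\alpha,q}.
\]
\end{lemma}

Put
\[
\omega=\min\big(2\beta,\lceil\beta\rceil\big)>\beta,\qquad \mD=u\,\frac d{du}.
\]
Thus $\omega\le1$ if $z>1$, $\omega=2$ if $z<1$, and $\omega=3$ if $z=1$. Write $f=\mO_*(u^{-\alpha})$ if $\mD^if=\mO(u^{-\alpha})$ as $u\to\infty$ for $0\le i\le4$. Note that $\mD$ commutes with the dilations $f\mapsto f(t\,\cdot)$. Let $\Delta_0$ be the error function of $Y_0$.

\begin{proposition}\label{prop:build}
{\rm(a)} There are constants $a_k$ such that
\[
\Delta_0(u)=\sum_{1\le k<\beta}a_ku^{-k}+\mO_*(u^{-\omega}).
\]
{\rm(b)} Let $\Delta^*$ be a $C^4$ function with $\Delta^*-\Delta_0=\mO_*(u^{-\omega})$. Then there is a severity $Y$, with $\E Y^2=2\E Y$ and $S_Y(y)\asymp(1+y)^{-2-\beta}$, whose error function equals $\Delta^*(u)$ for all large $u$.
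\end{proposition}

\begin{proof}
For $U\ge1$, let $\mathcal B_U$ be the set of $C^4$ functions $f$ on $[0,\infty)$ that vanish on $[0,U]$ and satisfy
\[
[f]:=\max_{0\le i\le4}\,\sup_{u>0}\,u^{\beta-1}\big|\mD^if(u)\big|\le1.
\]
It is complete under the norm $[\,\cdot\,]$, and $\|f\|_{1-\beta,4}\le C[f]$. No constant in this proof depends on $U$.

\smallskip\noindent{\it Step 1: the nonlinear terms.}
For $f,\tilde f\in\mathcal B_U$, let $F_j=(m_0+f)^{\star j}-(m_0+\tilde f)^{\star j}$. Telescoping and Lemma \ref{lem:conv} give
\[
\big|\mD^iF_j(y)\big|\le C^j[f-\tilde f](1+y)^{j(1-\beta)_+},\qquad y\ge0,\quad0\le i\le4 .
\]
By the first form in \eqref{eq:P},
\begin{equation}\label{eq:Pj}
\big|\mD^iP_jF_j(u)\big|\le C^j[f-\tilde f]\,u^{-j\min(\beta,1)},\qquad u\ge1 .
\end{equation}
For $j\ge2$, we have $j\min(\beta,1)\ge\omega$, except when $z=1$ and $j=2$.

In that case, $f$ and $\tilde f$ vanish at infinity, and hence so does $F_2$. Lemma \ref{lem:conv} then gives $|\mD^iF_2(y)|\le C[f-\tilde f](1+y)^{1-\beta}$ for $0\le i\le4$. This bound is integrable because $\beta>2$, so \eqref{eq:Pj} holds with $u^{-3}$ in place of $u^{-2}$.

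In all cases, therefore, the function
\[
\mathcal Nf=\sum_{j\ge2}(-z)^jP_j\big((m_0+f)^{\star j}-m_0^{\star j}\big)
\]
is $C^4$ on $[U,\infty)$ for large $U$, and
\begin{equation}\label{eq:N}
\big|\mD^i(\mathcal Nf-\mathcal N\tilde f)(u)\big|\le C[f-\tilde f]\,u^{-\omega},\qquad u\ge U,\quad0\le i\le4.
\end{equation}

\smallskip\noindent{\it Step 2: proof of {\rm(a)}.}
Apply the estimates of Step 1 to $m_0^{\star j}$ in place of $F_j$ and, in the exceptional case, to $m_0^{\star2}-m_0(\infty)^2$. They show that the terms with $j\ge2$ in the series for $\Delta_0$ sum to $\mO_*(u^{-\omega})$, plus a multiple of $u^{-2}$ if $z=1$.

For the term $j=1$, put $\eps=1/u$. Expanding the entire function $K$ about $-\eps$ gives
\begin{align*}
P_1m_0(u)&=\eps K(0)+\eps^\beta\int_\eps^{1+\eps}K(t-\eps)\,t^{-\beta}dt\\
&=\eps K(0)+\sum_{i\ge0}\frac{K^{(i)}(-\eps)}{i!}\,\frac{\eps^\beta(1+\eps)^{i+1-\beta}-\eps^{i+1}}{i+1-\beta}
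=\eps^\beta A_1(\eps)+\eps A_2(\eps),
\end{align*}
with $A_1$ and $A_2$ analytic at $0$. Since $A_1(0)=\kappa(\beta)=0$ and $\beta+1>\omega$, part (a) follows.

\smallskip\noindent{\it Step 3: a fixed point.}
Let $\chi$ be a smooth function that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $f\in\mathcal B_U$, define
\[
h_f(u)=z^{-1}\chi(u/U)\big(\Delta_0-\Delta^*+\mathcal Nf\big)(u).
\]
If $z=1$, modify $h_f$ on $[U,2U]$ by subtracting $U^{-1}\chi'(u/U)\int_0^\infty h_f(y)\,dy$, so that its integral becomes $0$. With or without this modification, \eqref{eq:N} gives, for $0\le i\le4$,
\[
\big|\mD^ih_f(u)\big|\le Cu^{-\omega},\qquad\big|\mD^i(h_f-h_{\tilde f})(u)\big|\le C[f-\tilde f]\,u^{-\omega}.
\]
If $z=1$, each $\mD^ih_f$ also has integral $0$, by integration by parts.

Suppose that $h$ vanishes on $[0,U]$, that $|h(u)|\le u^{-\omega}$, and that $h$ has integral $0$ if $z=1$. Then \eqref{eq:inv} shows that $\mT^{-1}h$ vanishes on $[0,U]$ and that $|\mT^{-1}h(u)|\le CU^{\beta-\omega}u^{-\beta}$. Because $\mT^{-1}$ commutes with $\mD$, the map $\mathcal Gf(u)=u\,\mT^{-1}h_f(u)$ satisfies
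\[
[\mathcal Gf]\le CU^{\beta-\omega},\qquad[\mathcal Gf-\mathcal G\tilde f]\le CU^{\beta-\omega}[f-\tilde f].
\]
For large $U$, it is a contraction of $\mathcal B_U$. Its fixed point $f$ satisfies $[f]\le CU^{\beta-\omega}$ and $P_1f=h_f$. Hence $m=m_0+f$ satisfies
\begin{equation}\label{eq:solved}
\sum_{j\ge1}(-z)^jP_j\big(m^{\star j}\big)=\Delta_0-zP_1f+\mathcal Nf=\Delta^*\qquad\text{on }[2U,\infty).
\end{equation}

\smallskip\noindent{\it Step 4: $m$ comes from a severity.}
Let $G_0(y)=\int_0^yg_0(t)\,dt$. We have $\|G_0\|_{-\beta,3}<\infty$ and $\|f'\|_{-\beta,3}\le CU^{\beta-\omega}$. By Lemma \ref{lem:conv}, for large $U$ the series
\[
G=\sum_{j\ge0}(-1)^jG_0^{\star(j+1)}\star(f')^{\star j}
\]
converges in this norm, and $\|G-G_0\|_{-\beta,3}\le CU^{\beta-\omega}$. Also, $G(0)=0$, and $G(\infty)=1$ because $f'(\infty)=0$. If $U$ is large enough, Lemma \ref{lem:base} shows that $g=G'$ satisfies $(-1)^ig^{(i)}(y)\asymp(1+y)^{-\beta-1-i}$ for $i=0,1,2$. Thus $g$ arises from a severity $Y$ with $S_Y(y)\asymp(1+y)^{-2-\beta}$.

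Taking transforms in the series for $G$ gives
\[
1/\hat g(s)=1/\hat g_0(s)+s\,\widehat{df}(s)=1+s\,\widehat{dm}(s).
\]
So $m$ is the function associated with $Y$ in \eqref{eq:v}. Letting $s\to\infty$ gives $\E Y^2/(2\E Y)=1/g(0)=m(0)=1$. Lemma \ref{lem:series} and \eqref{eq:solved} complete the proof.
\end{proof}

The next two theorems collect the consequences of Propositions \ref{prop:lead}--\ref{prop:build}. The first identifies the surplus levels at which a Cram\'er-Lundberg model can pass for its diffusion limit.

\begin{thm}\label{thm:exact}
Let $\gamma>0$ and $x>0$. There is a model with diffusion exponent $\gamma$ such that
\[
\psi_n(x)=\psi_D(x)\qquad\text{for all real }n\ge1
\]
if and only if $\gamma x>1$. More precisely, the following hold for models with exponent $\gamma$.
\begin{enumerate}
\item[\rm(a)] If $\gamma x<1$, every model satisfies
\[
\lim_{n\to\infty}\sqrt n\,\big(\psi_D(x)-\psi_n(x)\big)=\gamma(1-\gamma x)e^{-\gamma x}\,\E Z\in(0,\infty].
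\]
\item[\rm(b)] If $\gamma x=1$, every model satisfies
\[
\lim_{n\to\infty}n\big(\psi_D(x)-\psi_n(x)\big)=\frac{\gamma^2\Var Z}{2e}\in(0,\infty].
\]
\item[\rm(c)] If $\gamma x>1$, then for every $\theta>0$ there is a model $(\theta,Y)$ with $\psi_n(x)=\psi_D(x)$ for all large real $n$. Every model with $\psi_n(x)-\psi_D(x)=o(n^{-1/2})$ along the integers satisfies
\[
\pr(Y>y)\sim c\,y^{-2-\beta(\gamma x)}
\]
for some $c>0$, in which $\beta(\gamma x)$ is the unique zero in $(0,1)$ of $\kappa$ in \eqref{eq:kappa}.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:err}, parts (a) and (b) restate \eqref{eq:lim1} and \eqref{eq:lim2}. Here $\Var Z>0$ because $Z$ has a density. The second assertion of (c) is Proposition \ref{prop:tail}.

For the first assertion of (c), note that $\beta<1$, so $\Delta_0=\mO_*(u^{-\omega})$. Apply Proposition \ref{prop:build}(b) with $\Delta^*=0$, and multiply the resulting severity by $\theta/\gamma$. This gives a model $(\theta,Y)$ with exponent $\gamma$ for which $\psi_n(x)=\psi_D(x)$ whenever $n\ge n_0$, for some $n_0$. The model $(\theta/\sqrt{n_0},Y/\sqrt{n_0})$ has the same exponent and satisfies this equality for all $n\ge1$.
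\end{proof}

\begin{example}
Let $x=2/\gamma$. Then $\beta$ solves
\[
\sum_{j\ge0}\frac{2^j(j-1)}{j!\,(j+1-\beta)}=0,
\]
and numerically $\beta\approx0.574$. There is a model all of whose curves $\psi_n$, $n\ge1$, pass through the point $(2/\gamma,e^{-2})$, and every such model has claims with Pareto index $2+\beta\approx2.574$. Exactness at this point comes at a cost elsewhere. By \eqref{eq:neg}, the error at each surplus in $(0,1/\gamma)$ is at least of order $n^{-\beta/2}\approx n^{-0.287}$. \qed
\end{example}

The second theorem shows that, for every model and every $x$, Theorem \ref{thm:id} fails if the competing model need not be light-tailed.

\begin{thm}\label{thm:twin}
Let $(\theta,Y)$ be a light-tailed model, and let $x>0$. There is a model $(\tilde\theta,\tilde Y)$ with the same exponent $\gamma$ and with $\pr(\tilde Y>y)\asymp(1+y)^{-2-\beta(\gamma x)}$, such that
\[
\tilde\psi_n(x)=\psi_n(x)\qquad\text{for all large integers }n.
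\]
If $\gamma x>1$, one can take $\tilde\theta=\theta$.
\end{thm}

\begin{proof}
The error function $\Delta$ of $Y$ need not be smooth, so we interpolate it at the points $u_n=x\sqrt n$. Let $\xi$ be smooth and supported in $(-1,1)$, with $\xi(0)=1$. With $\Phi$ as in \eqref{eq:Phi} and $n_0$ large, define, for large $u$,
\[
\Delta^*(u)=\Phi(z/u)-e^{-z}+\sum_{n\ge n_0}\big(\psi_n(x)-\Phi(z/u_n)\big)\,\xi\Big(\frac{6\sqrt n\,(u-u_n)}x\Big).
\]
The summands have disjoint supports, so $\Delta^*(u_n)=\Delta(u_n)$ for large $n$. Their coefficients are $\mO(e^{-\delta u_n})$, and $\Phi$ is analytic at $0$. Therefore
\[
\Delta^*(u)=a_1^*u^{-1}+a_2^*u^{-2}+\mO_*(u^{-3})
\]
for some constants $a_1^*$ and $a_2^*$.

Let $Z_0$ have density $g_0$. By Lemmas \ref{lem:inv} and \ref{lem:base}, its mean is finite if $z<1$, and its variance is finite if $z=1$. Put
\[
b=\begin{cases}
\E Z/\E Z_0,&z<1,\\
(\Var Z/\Var Z_0)^{1/2},&z=1,\\
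\theta/\gamma,&z>1.
\end{cases}
\]
By \eqref{eq:lim1} and \eqref{eq:lim2}, the coefficients of $u^{-k}$ in $\Delta^*(bu)$ and in Proposition \ref{prop:build}(a) agree for $1\le k<\beta$. Hence $\Delta^*(bu)-\Delta_0(u)=\mO_*(u^{-\omega})$.

Proposition \ref{prop:build}(b) now provides a severity $Y'$ whose error function equals $\Delta^*(bu)$ for large $u$. The model $(\tilde\theta,\tilde Y)=(\gamma b,bY')$ has exponent $\gamma$, and its error function equals $\Delta^*(u)$ for large $u$. Evaluating at $u_n$ proves the theorem.
\end{proof}

\begin{remark}
Replace both models by their $n_0$-scaled versions, for a large integer $n_0$. One obtains a light-tailed and a heavy-tailed model whose values $\psi_n(x)$ agree for every $n\in\N$. \qed
\end{remark}

\section{Summary and future research}\label{sec:sum}

At any one positive surplus, the probabilities of ruin of the scaled models identify a light-tailed model among light-tailed ones (Theorem \ref{thm:id}). Their values for large $n$ never identify it among models with finite variance (Theorem \ref{thm:twin}). They distinguish every model from its diffusion limit exactly when $x\le1/\gamma$ (Theorem \ref{thm:exact}).

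Two questions remain open. First, the proof of Theorem \ref{thm:id} uses analyticity at zero loading. When $\gamma x$ is an integer, we do not know whether the theorem extends to all severities that are determined by their moments. Second, our construction relies on a zero of $\kappa$, and these zeros move with $x$. It would be interesting to know whether two or three surplus levels suffice to identify a light-tailed model among all models with finite variance.

\appendix

\section{Proof of Lemma \ref{lem:CL}}\label{app:A}

By \eqref{eq:ladder}, in a strip $|\re t|\le\delta$ we have
\[
A(t)=g(0)\big(\E e^{tL}-1\big)=-g(0)+\mO(1/|t|).
\]
Because $L$ has a density, the simple zero at $0$ is the only zero of $A$ on the imaginary axis. After decreasing $\delta$, it is the only zero in the strip. By Rouch\'e's theorem, for small $r$, the point $R(r)$ is the only root of $A(t)=r$ in the strip. Moreover, $|A-r|$ is bounded below on the edges of the strip, uniformly in $r$.

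Recall that $\Psi(0,r)=g(0)/(g(0)+r)$. By \eqref{eq:PK}, for $\re t<0$,
\[
\int_0^\infty e^{tu}\big(\Psi(u,r)-\Psi(0,r)e^{-2\delta u}\big)du=\frac{A(t)}{t\,(r-A(t))}-\frac{\Psi(0,r)}{2\delta-t}.
\]
The right side is $\mO(|t|^{-2})$ as $|t|\to\infty$ in the strip, uniformly in $r$. Invert the transform on $\re t=-\delta$, and move the line of integration to $\re t=\delta$. The pole at $R=R(r)$ contributes
\[
\frac r{RA'(R)}\,e^{-Ru}=\frac{rR'(r)}{R(r)}\,e^{-R(r)u},
\]
and the remaining integral is at most $Ce^{-\delta u}$ in absolute value. \qed

\section{Proofs of Lemmas \ref{lem:base} and \ref{lem:conv}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:base}]
Put
\[
F(s)=1+s\,\widehat{dm_0}(s)=1+s+\int_0^\infty\frac s{s+t}\,\frac{t^{\beta-1}e^{-t}}{\Gamma(\beta)}\,dt .
\]
This is a complete Bernstein function. The reciprocal of such a function has the form $c_1+\int_{[0,\infty)}(s+t)^{-1}\rho(dt)$, with $c_1\ge0$ and $\rho\ge0$; see \cite[Theorem 7.3]{SSV}. Since $F(\infty)=\infty$ and $F(0+)=1$, we have $c_1=0$ and $\rho(\{0\})=0$. Thus $g_0(y)=\int e^{-ty}\rho(dt)$ is a completely monotone probability density with $\hat g_0=1/F$. It solves $g_0+(1+m_0')*g_0=1$, so it is smooth up to $y=0$.

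Because $\beta$ is not an integer, the series for the incomplete gamma function gives
\[
F(s)=1+s+s^\beta e^s\,\Gamma(1-\beta,s)=1+\Gamma(1-\beta)s^\beta e^s+sE(s),
\]
with $E$ entire and real on the real axis. Hence $F(-t+i0)$ is continuous in $t>0$, tends to $1$ as $t\downarrow0$, and has imaginary part $\pi t^\beta e^{-t}/\Gamma(\beta)>0$. The Stieltjes inversion formula yields
\[
\rho(dt)=\frac{t^\beta e^{-t}}{\Gamma(\beta)\,|F(-t+i0)|^2}\,dt .
\]
Therefore, as $y\to\infty$,
\[
(-1)^kg_0^{(k)}(y)\sim\frac{\Gamma(\beta+1+k)}{\Gamma(\beta)}\,y^{-\beta-1-k},\qquad k=0,1,2.
\]
The left side is positive and continuous on $[0,\infty)$, which proves the two-sided bounds. The required severity has survival function $g_0'/g_0'(0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
For fixed $b>0$ and all $u>b$,
\[
f\star\tilde f(u)=\int_{[0,b]}f(u-y)\,d\tilde f(y)+\int_{[0,u-b]}\big(\tilde f(u-y)-\tilde f(b)\big)df(y).
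\]
Differentiate $i$ times in $u$, for $1\le i\le q$, and then put $b=u/2$:
\begin{align*}
(f\star\tilde f)^{(i)}(u)={}&\int_{[0,u/2]}f^{(i)}(u-y)\,d\tilde f(y)+\int_{[0,u/2]}\tilde f^{(i)}(u-y)\,df(y)\\
&+\sum_{k=1}^{i-1}f^{(k)}(u/2)\,\tilde f^{(i-k)}(u/2).
\end{align*}
Also, $f\star\tilde f(0)=f(0)\tilde f(0)$ and
\[
|df|([0,u])\le\big(1+1/|\alpha|\big)\|f\|_{\alpha,q}\,(1+u)^{\alpha_+}.
\]
If $\alpha<0$, these formulas give $\|f\star\tilde f\|_{\alpha,q}\le C\|f\|_{\alpha,q}\|\tilde f\|_{\alpha,q}$.

If $\tilde\alpha\ge\alpha>0$, they give $\|f\star\tilde f\|_{\alpha+\tilde\alpha,q}\le C\|f\|_{\alpha,q}\|\tilde f\|_{\tilde\alpha,q}$. This constant does not depend on $\tilde\alpha$, because $(1+y)^{\tilde\alpha-i}\le2^q(1+u)^{\tilde\alpha-i}$ for $u/2\le y\le u$. In both cases, the lemma follows by induction on $j$.
\end{proof}

\end{document}
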